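# Sharp complexity bounds for high excursions of Hölder continuous Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the probability that a Gaussian field on a compact subset of $\mathbb R^d$ exceeds a level $b$, and conditional expectations given this event. The mean and covariance are only assumed to be Hölder continuous of order $\beta$. Let $N=(b/\varepsilon)^{2d/\beta}$, where $\varepsilon$ is the accuracy. We give a Monte Carlo procedure whose total cost is $N^2$, up to logarithms. For homogeneous correlations on a cube the cost falls to $N$. In earlier bounds for Hölder fields, the exponent of $b$ was quadratic in $d/\beta$. We also prove that, up to logarithms, every randomized algorithm needs $N^2$ operations for conditional expectations of general fields, and $N$ operations for tail probabilities of homogeneous fields.

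## 1. Introduction

Let $f$ be a continuous Gaussian random field on a compact set $T\subset\mathbb R^d$, and write $f^*=\max_T f$. This paper concerns the work needed to compute

$$w(b)=P(f^*>b)\qquad\text{and}\qquad v(b)=E[\Gamma(f)\mid f^*>b],$$

where $\Gamma$ is a bounded functional. There are two difficulties. The event has probability exponentially small in $b^2$, and a rough field must be resolved on an ever finer grid as $b$ grows.

Adler, Blanchet and Liu [1, Theorems 3.1 and 6.6] proved that Hölder continuity of the mean and covariance suffices to compute $w(b)$ with relative error $\varepsilon$ in time polynomial in $b$ and $1/\varepsilon$. Li and Xu [14], who treat many means and variances simultaneously, obtained a smaller polynomial. The table compares these bounds with ours. Here $\beta$ is the Hölder exponent and $\nu=2d/\beta$. Logarithms and arbitrarily small losses in the exponents are omitted.

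| Result | Fields | Cost | Case $d=\beta=1$ |
|---|---|---|---|
| [1] | Hölder | $b^{10\nu(\nu+2)}\varepsilon^{-10\nu-7}$ | $b^{80}\varepsilon^{-27}$ |
| [14] | Hölder | $b^{5\nu(3\nu+4)/2+6}\varepsilon^{-5\nu-2}$ | $b^{56}\varepsilon^{-12}$ |
| Theorem 3.1 | Hölder | $(b/\varepsilon)^{2\nu}$ | $b^4\varepsilon^{-4}$ |
| Theorem 3.2 | Hölder, homogeneous correlation | $(b/\varepsilon)^{\nu}$ | $b^2\varepsilon^{-2}$ |

Our bounds cover both $w(b)$ and $v(b)$. Theorem 3.3 shows that the third row is optimal for $v(b)$ and the fourth is optimal for $w(b)$.

For a narrower class of fields, Li and Liu [13] obtain a cost that is bounded in $b$. They require a regularly varying local expansion of the correlation, and a variance that is constant or has a single regular maximum. When all their exponents equal $\beta$, the cost is of order $\varepsilon^{-6\nu-2}$, with a constant depending on the field. On their class this is better than our bounds in $b$ and worse in $\varepsilon$. Theorem 3.3 shows that no bound free of $b$ can hold uniformly over a Hölder class.

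Our construction draws on several known ideas.

- The change of measure is the mixture used in [1], with the early stopping device of Karp, Luby and Madras [11].
- All trials in a batch are random combinations of a few simulated paths. This is akin to the random projections used for Gaussian polytopes in [4].
- Grids are combined by the multilevel method of Heinrich and Giles [7, 9].
- Cholesky factorization is replaced by a version of Kahalé's iteration [10], analyzed as in Leventhal and Lewis [12]. We add a small multiscale noise to the field, which makes the iteration fast and barely changes the excursions.

Lower bounds for integrating Lipschitz functionals against a known Gaussian measure appear in [5]. In our lower bounds the functional is known, and the cost comes from learning the covariance.

Section 2 describes the cost model and Section 3 states the results. Section 4 collects Gaussian inequalities, and Section 5 treats finite fields. The general algorithm is analyzed in Section 6 and accelerated for homogeneous correlations in Section 7. Section 8 proves the lower bounds.

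## 2. Notions of computational cost

Throughout, $b\ge1$, $0<\varepsilon\le1/3$, $0<\delta\le1/4$, and

$$\nu=2d/\beta,\qquad N=(b/\varepsilon)^\nu,\qquad L=\log(b/\varepsilon).$$

The positive constants $C,c$ may change from line to line. They depend only on $d$ and on the parameters $\beta,\kappa$ of Section 3. We write $\tilde O(x)$ for a quantity bounded by $CL^Cx$. The standard normal density and tail are $\varphi$ and $\Psi$. The maximum norm on $\mathbb R^d$ is $|\cdot|$, and the supremum norm of a function is $\|\cdot\|$.

We use a real-number model, as in [1]. An algorithm knows $d,\beta,\kappa$. It learns about $f$ only by evaluating $\mu(t)=Ef(t)$ and $\mathcal C(s,t)=\operatorname{Cov}(f(s),f(t))$, at unit cost. Arithmetic, comparisons, memory access, elementary functions and $\Psi$ also have unit cost. So does drawing a uniform point of $[0,1]$ or of $T$, or a normal variable, possibly conditioned on an interval. All preprocessing is counted.

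**Definition 2.1.** A map $\Gamma$ from the bounded functions on $T$ to $[0,1]$ is *$b$-regular* if

$$|\Gamma(x)-\Gamma(y)|\le\max\{\|x-y\|,\ b\,\|(x-b)^+-(y-b)^+\|\}.$$

This covers Lipschitz functionals of the path. It also covers Lipschitz functionals of the excursion on its natural scale $1/b$, such as $\min\{1,b(\sup x-b)^+\}$.

A function on a finite set $S\subset T$ is extended to $T$ by nearest-neighbor interpolation, with a fixed rule for ties. Evaluating $\Gamma$ at this extension is charged $\#S$ units.

## 3. Main results

Let $\sigma(t)$ and $r(s,t)$ be the standard deviation and correlation of $f$. Fix $\kappa\ge2$ and $0<\beta\le\min(d,2)$, so that $\nu\ge2$. We assume that $T\subset[0,1]^d$ is compact and that the following conditions hold.

**(H1)** $f$ is almost surely continuous, $|\mu|\le\kappa$ and $1/\kappa\le\sigma\le\kappa$.

**(H2)** $|\mu(s)-\mu(t)|+|\sigma(s)-\sigma(t)|+1-r(s,t)\le\kappa|s-t|^\beta$ for $s,t\in T$.

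**(H3)** For $t\in T$ and $0<x\le1$, the set $\{s\in T:|s-t|\le x\}$ has volume at least $x^d/\kappa$.

After translating and rescaling $T$, conditions (A1)–(A4) of [1] imply (H1)–(H3) with the same $\beta$ and some $\kappa$.

**Theorem 3.1.** *Assume (H1)–(H3), and let $\Gamma$ be $b$-regular. There is a Monte Carlo procedure of cost $\tilde O(N^2\log(1/\delta))$ whose outputs $\hat w,\hat v$ satisfy*

$$|\hat w-w(b)|\le\varepsilon w(b),\qquad|\hat v-v(b)|\le\varepsilon\tag{3.1}$$

*with probability at least $1-\delta$.*

The cost is dominated by the generation of ordinary, unconditioned paths. That step becomes cheaper under the following condition, which still allows $\mu$ and $\sigma$ to vary.

**(H4)** $T=[0,1]^d$ and $r(s,t)=r_0(s-t)$, where $r_0$ is a correlation function on $\mathbb R^d$ that can be evaluated anywhere at unit cost.

**Theorem 3.2.** *Under (H1)–(H4), the conclusion of Theorem 3.1 holds with cost $\tilde O(N\log(1/\delta))$.*

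In the next theorem, an algorithm *computes* a quantity if it meets the corresponding bound in (3.1) with probability at least $3/4$, for every field in the stated class. It may be adaptive and randomized. Cost means worst-case cost over the class.

**Theorem 3.3.** *Let $\beta\le1$ and $T=[0,1]^d$. There are $c,\varepsilon_0>0$ such that the following hold for all $b\ge1$ and $\varepsilon\le\varepsilon_0$.*

*(i) Computing $w(b)$ for homogeneous fields satisfying (H1)–(H4) costs at least $cN/L^{2\nu}$.*

*(ii) If $\varepsilon L^3\le1$, there is a $b$-regular $\Gamma$, depending on $x$ only through $(x-b)^+$, for which computing $v(b)$ under (H1)–(H3) costs at least $cN^2/L^{4\nu+2}$.*

*(iii) Suppose the sequence of evaluations of $\mu$ and $\mathcal C$ is chosen without randomization, though possibly adaptively. Then computing $w(b)$ under (H1)–(H3) costs at least $cN^2/L^{4\nu}$.*

The fields used in the proof also satisfy (A1)–(A4) of [1]. Part (ii) applies when $b$ is fixed and $\varepsilon\to0$, and also when $\varepsilon=(\log b)^{-4}$ and $b\to\infty$. Hence neither the exponent of $b$ nor that of $1/\varepsilon$ can be lowered in Theorem 3.1. Part (i) gives the same conclusion for Theorem 3.2.

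On the cube, our general procedure can begin by tabulating $\mu$ and $\mathcal C$ on a fixed grid, so it also matches (iii). One case is not settled here. For $w(b)$ alone, with a nonhomogeneous correlation and randomized evaluations, we only locate the optimal exponent between $\nu$ and $2\nu$.

## 4. Gaussian inequalities

Let $g$ be a centered continuous Gaussian field on a compact set, with maximal variance $s^2$. Let $\mathcal N(x)$ be the least number of balls of radius $x$, in the canonical metric, that cover the set. The Dudley and Borell–TIS inequalities [2] state that

$$Eg^*\le C\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx,\qquad P(g^*>Eg^*+x)\le e^{-x^2/(2s^2)}\quad(x>0).\tag{4.1}$$

Slepian's inequality [2] states that increasing the covariances, with the variances fixed, makes $g^*$ stochastically smaller.

If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, Nelson's hypercontractive inequality [16] gives, for $\phi\ge0$,

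$$E[\phi(Z)\phi(Z')]\le\big(E\,\phi(Z)^{1+|\rho|}\big)^{2/(1+|\rho|)}.\tag{4.2}$$

For a symmetric matrix $B\succeq-I$ with Frobenius norm $\|B\|_F$,

$$d_{TV}\big(\mathsf N(0,I+B),\mathsf N(0,I)\big)\le2\|B\|_F.\tag{4.3}$$

This is trivial if $\|B\|_F>1/2$. Otherwise the relative entropy is $\frac12\sum(\lambda-\log(1+\lambda))\le\frac12\|B\|_F^2$, where $\lambda$ runs over the eigenvalues of $B$, and Pinsker's inequality applies.

The next lemma controls the overshoot. Its proof is Nazarov's argument for Gaussian surface area [15].

**Lemma 4.1.** *Let $G$ be a finite Gaussian vector, or a continuous Gaussian field on a compact set. Suppose its means lie in $[-\kappa,\kappa]$ and its standard deviations are at least $1/\kappa$. Then, for $x\le y$,*

$$P(G^*>y)\ge e^{-C(1+y^+)(y-x)}P(G^*>x).$$

*Proof.* First let $G_i=\mu_i+\sigma_i\langle e_i,Z\rangle$, where $Z$ is standard normal and the $e_i$ are finitely many linearly independent unit vectors. Fix $z\le y$, and put $u_i=(z-\mu_i)/\sigma_i$ and $\pi_i=P(G^*\le z\mid G_i=z)$. The density of $G^*$ at $z$ is $\sum_i\sigma_i^{-1}\varphi(u_i)\pi_i$.

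Let $K_i$ be the $i$th facet of the polyhedron $K=\{G^*\le z\}$. The cylinder $K_i+(0,\infty)e_i$ lies outside $K$ and has Gaussian measure $\Psi(u_i)\pi_i$. These cylinders are disjoint, because for $p\in K_i$ and $s>0$ the point of $K$ nearest to $p+se_i$ is $p$. Thus

$$P(G^*>z)\ge\sum_i\Psi(u_i)\pi_i.$$

Since $\varphi(u)\le(1+u^+)\Psi(u)$, the hazard rate of $G^*$ at $z$ is at most $C(1+y^+)$. Integration over $[x,y]$ gives the claim.

In general, $G^*$ is a weak limit of such maxima: restrict to finite subsets and add small independent noise. The inequality passes to the limit at continuity points, and then everywhere by right continuity. ∎

## 5. The building blocks: Finite fields

### 5.1. An importance sampling batch

Let $G\sim\mathsf N(\mu,\Sigma)$ be a vector in $\mathbb R^m$ with positive variances. Let $D$ be an interval of positive length, and let $h$ be measurable with $|h|\le H$. We wish to estimate $E[h(G);G^*\in D]$, given a number $q$ such that

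$$P\big(\max_{i\in S}G_i\in D\big)\le q\qquad\text{for every nonempty }S\subset\{1,\dots,m\}.\tag{5.1}$$

Put $p_i=P(G_i\in D)$ and $\Lambda=\sum_ip_i$, so that $\Lambda\le mq$. Let $n=\lceil\Lambda/q\rceil$ and $K=1+\lceil\log^2m\rceil$. Ties between coordinates are broken by index.

**Algorithm 5.1.**

*Step 1.* Draw independent copies $X^{(1)},\dots,X^{(K)}$ of $G-\mu$.

*Step 2.* Perform $n$ trials, independently given Step 1. In each trial, draw fair signs $s_1,\dots,s_K$, an index $i$ with probability $p_i/\Lambda$, and $y$ from the law of $G_i$ given $G_i\in D$. Define, without yet computing them,

$$X=K^{-1/2}\sum_ls_lX^{(l)},\qquad G'=\mu+X+\Sigma_{\cdot i}\,(y-\mu_i-X_i)/\Sigma_{ii}.$$

Compute the coordinates $G'_k$, $k\ne i$, one at a time in uniformly random order. Stop with score $0$ as soon as one of them beats $G'_i=y$. If none does, the trial *succeeds* and scores $\Lambda h(G')$.

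*Step 3.* Output the average score $Y$.

**Proposition 5.2.** *Under (5.1),*

$$EY=E[h(G);G^*\in D],\qquad EY^2\le16H^2q^2.$$

*Apart from Step 1, the algorithm uses on average $O(m\log^3(2m))$ operations and entries of $\Sigma$, and at most two evaluations of $h$.*

*Proof.* Given the signs, $X$ is a copy of $G-\mu$. By Gaussian regression, given $i$, the vector $G'$ has the law of $G$ conditioned on $G_i\in D$. The mean score is therefore

$$\sum_iE[h(G);\,G_i\in D,\ i\text{ is the maximizer}]=E[h(G);G^*\in D].$$

In particular, a trial succeeds with probability at most $q/\Lambda$.

A trial examines at least $k$ other coordinates only if $i$ beats the first $k-1$. Every set has exactly one maximizer, so this has probability

$$\frac1\Lambda\binom{m-1}{k-1}^{-1}\sum_{\#S=k}P\big(\max_{i\in S}G_i\in D\big)\le\frac{mq}{k\Lambda}.$$

If $\Lambda\ge q$, then $n\le2\Lambda/q$. The trials then examine on average at most $2m(1+\log m)$ coordinates, and on average at most two succeed. If $\Lambda<q$, there is only one trial. Each coordinate costs $O(K)$ and $n\le m$, which proves the cost bound.

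The diagonal terms of $EY^2$ contribute at most $H^2\Lambda q/n\le H^2q^2$. For the other terms, put $\phi(x)=(\Lambda/q)P(\text{success}\mid X=x)$. Then $0\le\phi\le m$ and $E\phi(X)\le1$.

Given their signs $s,s'$, two distinct trials use copies $X,X'$ with cross-covariance $\rho\Sigma$, where $\rho=\langle s,s'\rangle/K$. By (4.2),

$$E[\phi(X)\phi(X')\mid s,s']\le m^{2|\rho|}.$$

Since $\rho$ is an average of $K$ independent fair signs, $Em^{2|\rho|}\le2e^{2\log^2m/K}\le2e^2$. Hence $EY^2\le(1+2e^2)H^2q^2$. ∎

### 5.2. Sampling without factorization

The iteration below is that of [10], with coordinates chosen in proportion to their variances as in [12].

**Proposition 5.3.** *Let $A\succeq I/2$ be a stored symmetric $m\times m$ matrix with at most $k$ nonzero entries in each column. For $0<\eta<1/2$, one can generate a vector whose law is within $\eta$ of $\mathsf N(0,A)$ in total variation, at cost*

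$$O\big((k+\log m)\operatorname{tr}(A)\log(m/\eta)\big).$$

*Proof.* Start from $x=0$. At each step, choose $i$ with probability $A_{ii}/\operatorname{tr}A$, draw a standard normal $\zeta$, and set

$$x\leftarrow x+A_{\cdot i}\,(\sqrt{A_{ii}}\,\zeta-x_i)/A_{ii}.$$

Let $z=A^{-1/2}x$, and let $u_i$ be the $i$th column of $A^{1/2}$, normalized to unit length. The step becomes $z\leftarrow(I-u_iu_i^\top)z+\zeta u_i$. By induction, given the chosen indices, $z\sim\mathsf N(0,I-QQ^\top)$, where $Q$ is the product of the projections $I-u_iu_i^\top$ used so far.

We have $E[u_iu_i^\top]=A/\operatorname{tr}A$. Each step therefore multiplies $E\|Q\|_F^2$ by at most $1-1/(2\operatorname{tr}A)$. By (4.3) and convexity of total variation, the error after $n$ steps is at most

$$2E\|Q\|_F^2\le2m\,e^{-n/(2\operatorname{tr}A)}.$$

Each step costs $O(k+\log m)$. ∎

## 6. A scheme of quadratic cost for Hölder continuous fields

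We assume (H1)–(H3) and write $w=w(b)$. Replacing $\varepsilon$ by $c\varepsilon$ changes the claimed costs by a constant factor. We may therefore suppose that $\varepsilon$ is small, so that $L$ is large, and aim for errors $C\varepsilon$.

### 6.1. A hierarchy of discretizations

Set

$$a_j=2^{-j\beta/2},\qquad\theta_j=La_j,\qquad\Delta_j=b\theta_j.$$

Let $j_0$ and $J$ be the first indices with $\Delta_j\le1$ and $\Delta_j\le\varepsilon$, respectively. Since $\Delta_{j-1}\le2\Delta_j$,

$$\Delta_{j_0}>\tfrac12,\qquad\Delta_J>\varepsilon/2,\qquad1\le j_0\le J\le CL,\qquad2^{jd}=(bL/\Delta_j)^\nu.\tag{6.1}$$

Draw $\lceil L^22^{(J+1)d}\rceil$ uniform points of $T$. For $0\le j\le J+1$, let $T_j$ consist of the earliest point drawn in each occupied half-open dyadic cube of side $2^{-j}$. These sets increase with $j$, satisfy $\#T_j\le C2^{jd}$, and cost $\tilde O(N)$ to construct.

Cover $T$ by $C2^{Jd}$ balls of radius $2^{-J-2}$ centered in $T$. By (H3), all of them are hit, except with probability $e^{-cL^2}$. In that case every point of $T$ is within $2^{1-j}$ of $T_j$, for each $j\le J+1$. We condition on such a choice of points. When $T=[0,1]^d$, we instead take $T_j=T\cap2^{-j}\mathbb Z^d$.

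We shall simulate a slightly perturbed field on each grid.

**Definition 6.1.** A *sampling scheme of order $\alpha\in\{1,2\}$* consists of centered Gaussian vectors $V_j$ indexed by $T_j$, for $1\le j\le J+1$. They are independent of each other and of $f$, and $\operatorname{Var}V_j(s)\le Ca_j^2$. After preprocessing of cost $\tilde O(2^{\alpha jd})$, we require the following.

(a) A covariance entry of $V_j$ costs $\tilde O(1)$, and a copy of $V_j$ costs $\tilde O(2^{jd})$.

(b) The vector $f+V_j$ on $T_j$ can be generated with total variation error $e^{-cL^2}$ at cost $\tilde O(2^{\alpha jd})$.

Given a scheme, define

$$f_j=f+V_j+V_{j+1}\quad\text{on }T_j,\qquad j_0\le j\le J,$$

and extend $f_j$ to $T$ by nearest-neighbor interpolation. Using two noise terms lets us couple consecutive levels. From one copy of $f+V_j$ we obtain $f_j$ by adding $V_{j+1}$, and $f_{j-1}$ by adding $V_{j-1}$.

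The analysis rests on two propositions, proved in Sections 6.4 and 6.5.

**Proposition 6.2.** *For $j_0\le j\le J$ there is an event $\Omega_j$ with $P(\Omega_j^c)\le e^{-cL^2}w$ on which $\|f-f_j\|\le\Delta_j$ and*

$$|f(t)-f_j(t)|\le\theta_j\quad\text{for every }t\in T\text{ with }\max\{f(t),f_j(t)\}>b.$$

**Proposition 6.3.** *Under (H1)–(H3) there is a sampling scheme of order $2$.*

### 6.2. The algorithm

Put $F(x)=\Gamma(x)\mathbf 1\{\sup x>b\}$ and $h_j=F(f_j)-F(f_{j-1})$. Let $\bar h_j$ be $h_j$ clipped to $[-3\Delta_j,3\Delta_j]$. Given a guess $\bar w$ for $w$, consider the following inputs to Algorithm 5.1, where $C_0$ is a sufficiently large constant.

| Level | $G$ | $D$ | $h$ | $q$ |
|---|---|---|---|---|
| $j=j_0$ | $f_{j_0}$ | $(b,\infty)$ | $F(f_{j_0})$ | $C_0\bar w$ |
| $j_0<j\le J$ | $(f_j,f_{j-1})$ | $(b,b+3\theta_j]$ | $h_j$ | $C_0\Delta_j\bar w$ |
| $j_0<j\le J$ | $(f_j,f_{j-1})$ | $(b+3\theta_j,\infty)$ | $\bar h_j$ | $C_0\bar w$ |

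For each input at level $j$, average $n_j=\lceil L^3\Delta_j^2/\varepsilon^2\rceil$ independent runs of Algorithm 5.1. Let $W(\Gamma,\bar w)$ be the sum of all these averages.

**Algorithm 6.4.**

*Step 1.* Set $\bar w=2\sum_{s\in T_J}P(f_J(s)>b)$.

*Step 2.* Compute $\hat w=W(1,\bar w)$. If $\hat w\le\bar w/4$, halve $\bar w$ and repeat this step with fresh randomness.

*Step 3.* Output $\hat w$ and $\hat v=W(\Gamma,\bar w)/\hat w$, again using fresh randomness.

### 6.3. Analysis of Algorithm 6.4: Bias, variance and running time

Theorem 3.1 follows from Proposition 6.3 and the next result.

**Theorem 6.5.** *Given a sampling scheme of order $\alpha$, the bounds (3.1) can be achieved with probability $1-\delta$ at cost $\tilde O(N^\alpha\log(1/\delta))$.*

*Proof.* Suppose at first that the sampler in Definition 6.1(b) is exact.

*Bias.* On $\Omega_j$ we have $|\Gamma(f)-\Gamma(f_j)|\le\Delta_j$. We also have $|f^*-f_j^*|\le\theta_j$ whenever either maximum exceeds $b$. So, on $\Omega_j$, the two exceedance indicators can differ only if $|f^*-b|\le\theta_j$. By Lemma 4.1 this has probability at most $C\Delta_jw$. As $e^{-cL^2}\le\Delta_j$, we obtain

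$$E|F(f)-F(f_j)|\le C\Delta_jw.\tag{6.2}$$

Taking $\Gamma=1$ gives $P(f_j^*>b)\le Cw$ and $w/2\le P(f_J^*>b)\le2w$.

Let $G=(f_j,f_{j-1})$. The difference $h_j$ vanishes unless $G^*>b$. On $\Omega_j\cap\Omega_{j-1}\cap\{G^*>b+3\theta_j\}$, both $f_j^*$ and $f_{j-1}^*$ exceed $b$, because $\theta_j+\theta_{j-1}\le3\theta_j$. There $|h_j|\le3\Delta_j$, and clipping has no effect. Proposition 5.2, telescoping and (6.2) now give

$$|EW(\Gamma,\bar w)-EF(f)|\le C\Delta_Jw+CJe^{-cL^2}w\le C\varepsilon w.$$

*Variance.* Suppose $\bar w\ge w$. Condition (5.1) holds in the first and third rows of the table, since $P(G^*>b)\le Cw$. For the second row, apply Lemma 4.1 to each subvector of $G$:

$$P\big(b<\max_{i\in S}G_i\le b+3\theta_j\big)\le Cb\theta_j\,P(G^*>b)\le C\Delta_jw.$$

In every row, $Hq\le C\Delta_j\bar w$. Therefore

$$\operatorname{Var}W(\Gamma,\bar w)\le C\bar w^2\sum_j\Delta_j^2/n_j\le C\varepsilon^2\bar w^2/L^2.$$

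By Chebyshev's inequality, for a constant $C_1$,

$$P\big(|W(\Gamma,\bar w)-EF(f)|>C_1\varepsilon\bar w\big)\le C/L^2.\tag{6.3}$$

*The halving loop.* Initially $w\le\bar w\le4(\#T_J)w$. Hence at most $CL$ calls to $W$ are made with $\bar w\ge w$. With probability at least $1-C/L$, all of them have error at most $C_1\varepsilon\bar w\le\bar w/8$. We work on this event.

If $\hat w\le\bar w/4$, then $w\le3\bar w/8$, so halving preserves $\bar w\ge w$. The loop must therefore end, and when it does, $w>\bar w/8$. The final estimates of $w$ and of $EF(f)=w\,v(b)$ thus have errors at most $8C_1\varepsilon w$. Their ratio is within $C\varepsilon$ of $v(b)$.

*Cost.* By Proposition 5.2 and Definition 6.1, one run of Algorithm 5.1 at level $j$ has expected cost $\tilde O(2^{\alpha jd})$ when $\bar w\ge w$. By (6.1) and $\alpha\nu\ge2$, the total expected cost of the calls with $\bar w\ge w$ is

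$$\tilde O\Big(\sum_{j=j_0}^J(\Delta_j/\varepsilon)^2(b/\Delta_j)^{\alpha\nu}\Big)=\tilde O\Big(N^\alpha\sum_{j=j_0}^J(\varepsilon/\Delta_j)^{\alpha\nu-2}\Big)=\tilde O(N^\alpha).$$

Preprocessing obeys the same bound. Abort, with output zero, at ten times this bound. By Markov's inequality this adds at most $1/10$ to the failure probability.

The stopped algorithm calls the sampler at most $e^{CL}$ times. Using the actual sampler therefore changes its law by at most $e^{CL-cL^2}$ in total variation. Including the choice of grids, the failure probability is below $1/4$. Taking medians over $O(\log(1/\delta))$ independent runs finishes the proof. ∎

### 6.4. Proof of Proposition 6.2

Write $a=a_j$, so that $abL=\Delta_j\le1$. Fix $s\in T_j$. The set $B=\{t\in T:|t-s|\le2^{1-j}\}$ contains every point whose nearest site is $s$. Put

$$Z=\frac{f(s)-\mu(s)}{\sigma(s)},\qquad g(t)=f(t)-\mu(t)-\sigma(t)r(s,t)Z,$$

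$$U=\sup_B|g|+|V_j(s)+V_{j+1}(s)|.$$

Then $U$ is independent of $Z$. Moreover $g(s)=0$, and (H2) gives

$$\operatorname{Var}(g(t)-g(t'))\le\operatorname{Var}(f(t)-f(t'))\le C|t-t'|^\beta.$$

In the canonical metric of $g$, the set $B$ thus has diameter at most $Ca$, and is covered by $Cx^{-\nu}$ balls of radius $ax$ when $x\le1$. By (4.1),

$$P(U>ax)\le Ce^{-cx^2},\qquad x\ge0.\tag{6.4}$$

Condition (H2) also gives, for $t\in B$,

$$|f(t)-f(s)|+|f_j(s)-f(s)|\le Ca^2(1+|Z|)+U.\tag{6.5}$$

Let $\mathcal E=\{|Z|\le bL,\ U\le abL/2\}$. Since $w\ge\Psi(\kappa(b+\kappa))\ge e^{-Cb^2}$ and $L$ is large,

$$P(\mathcal E^c)\le Ce^{-cb^2L^2}\le e^{-cL^2}w.$$

On $\mathcal E$, the right side of (6.5) is at most $C_2a+U$ for a constant $C_2$, and we may assume $C_2\le L/2$. This is at most $\Delta_j$, which proves the first assertion on the cell of $s$.

If the second assertion fails on this cell while $\mathcal E$ holds, then $U>aL/2$ and $f(s)>b-C_2a-U$. Condition on $U$ and apply Lemma 4.1 to the single variable $f(s)$. The probability of this event is at most

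$$P(f(s)>b)\,E\big[e^{Cb(C_2a+U)};U>aL/2\big]\le w\,E\big[e^{C(1+U/a)};U>aL/2\big]\le e^{-cL^2}w,$$

by $ab\le1$ and (6.4). A union bound over the at most $e^{CL}$ sites completes the proof. ∎

### 6.5. Proof of Proposition 6.3

For $s\in T_i\setminus T_{i-1}$, let its parent $p(s)$ be the point of $T_{i-1}$ in the same dyadic cube of side $2^{1-i}$. Put $Y_s=f(s)-f(p(s))$, and put $Y_s=f(s)$ for $s\in T_0$. A site first appearing at level $i$ has $\operatorname{Var}Y_s\le C2^{-i\beta}$.

Fix $j$. Let $\gamma=a_j^2/(j+1)$, and let $\zeta_s$, $s\in T_j$, be independent standard normals. Define $V_j(s)$ as $\sqrt\gamma$ times the sum of $\zeta$ over $s$ and its ancestors. Its variance is at most $a_j^2$. Covariances are found by counting common ancestors, so Definition 6.1(a) holds.

Summing $Y+\sqrt\gamma\,\zeta$ along ancestral lines gives $f+V_j$. It therefore suffices to sample from $\mathsf N(0,A)$, where $A=I+\gamma^{-1}\operatorname{Cov}(Y)\succeq I$. This matrix costs $O(2^{2jd})$ to tabulate. Since $\beta\le d$,

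$$\operatorname{tr}A\le\#T_j+C(j+1)2^{j\beta}\sum_{i\le j}2^{i(d-\beta)}\le C(j+1)^22^{jd}.$$

Proposition 5.3, with $k=\#T_j$ and $\eta=e^{-L^2}$, gives cost $\tilde O(2^{2jd})$. ∎

## 7. Fine tuning: Homogeneous correlations

Theorem 3.2 follows from Theorem 6.5 and the next proposition.

**Proposition 7.1.** *Under (H1)–(H4) there is a sampling scheme of order $1$.*

Circulant embedding [6, 8] needs a positivity property that we have not assumed. We instead multiply the field by a smooth window, which makes the covariance of its Fourier coefficients nearly banded. Such tapering is classical in spectral analysis, and smooth cutoffs of covariances are used in [3].

*Proof.* Put $m=2^j$, $n=8m$ and $R=\lceil L^2\rceil$. Let $g$ be the centered Gaussian field on $\mathbb Z^d$ with covariance $r_0((s-t)/m)$. By (H2) and $|r_0|\le1$,

$$E(g(t+\tau)-g(t))^2\le C(|\tau|/m)^\beta.$$

It is enough to construct the noise and the sampler for $g$ on $\{0,\dots,m\}^d$. We then multiply both by $\sigma$ and add $\mu$ to the sampled field.

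*The window.* Let $u$ be the uniform distribution on the integers of $[-m/(2R),m/(2R)]$. Their number $\ell$ is at least $m/(2R)$. On $\mathbb Z$ let $\chi_1=\mathbf 1_{[-m/2,3m/2]}*u^{*R}$, and set $\chi(t)=\prod_i\chi_1(t_i)$.

Then $0\le\chi\le1$, $\chi=1$ on $[0,m]^d$, and $\chi=0$ outside $[-m,2m]^d$. Its Lipschitz constant is at most $CR/m$. Since $|\hat u(\omega)|\le\pi/(\ell|\omega|)$ for $|\omega|\le\pi$,

$$|\hat\chi(\omega)|\le n^d2^{-R}\quad\text{if }\operatorname{dist}(\omega,2\pi\mathbb Z^d)\ge32\pi R/n.\tag{7.1}$$

Also $|\hat\chi|\le n^d$ everywhere.

For $k\in(\mathbb Z/n\mathbb Z)^d$, let $|k|$ be its distance from zero, and put

$$y_k=n^{-d}\sum_t\chi(t)g(t)e^{-2\pi\mathrm ik\cdot t/n},\qquad S_{kl}=E[y_k\overline{y_l}].$$

On $\{0,\dots,m\}^d$ we have $g(t)=\operatorname{Re}\sum_ky_ke^{2\pi\mathrm ik\cdot t/n}$.

*The band.* If $\varrho$ is the spectral probability measure of $g$, then

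$$S_{kl}=n^{-2d}\int\hat\chi(2\pi k/n-\omega)\,\overline{\hat\chi(2\pi l/n-\omega)}\,\varrho(d\omega).$$

By (7.1), $|S_{kl}|\le2^{-R}$ whenever $|k-l|\ge32R$. For each of the $O(R^d)$ remaining offsets $z$,

$$S_{k,k+z}=n^{-2d}\sum_\tau e^{-2\pi\mathrm ik\cdot\tau/n}\,r_0(\tau/m)\sum_t\chi(t+\tau)\chi(t)e^{2\pi\mathrm iz\cdot t/n}.$$

The inner sum is a convolution and the outer sum is a discrete Fourier transform. The fast Fourier transform therefore yields the whole band at cost $\tilde O(2^{jd})$.

*The trace.* Let $\mathcal S_0=\{|k|\le1\}$, and let $\mathcal S_p=\{2^{p-1}<|k|\le2^p\}$ for $1\le p\le j+2$. For $|\tau|\le n/4$, Parseval's identity and $\beta\le2$ give

$$\sum_kS_{kk}\,|e^{2\pi\mathrm ik\cdot\tau/n}-1|^2=n^{-d}\sum_tE|(\chi g)(t+\tau)-(\chi g)(t)|^2\le CR^2(|\tau|/n)^\beta.$$

Sum this over the $d$ coordinate shifts of length $n2^{-p-1}$. For $k\in\mathcal S_p$, at least one of the $d$ multipliers is at least $2$. Hence

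$$\sum_{k\in\mathcal S_p}S_{kk}\le CR^22^{-p\beta}.\tag{7.2}$$

For $p=0$, this bound follows directly from Parseval's identity.

*The noise.* Set $\gamma_k=a_j^22^{-pd}/(j+3)$ for $k\in\mathcal S_p$. With independent standard normals $\zeta_k,\zeta_k'$, define

$$V(t)=\operatorname{Re}\sum_k\gamma_k^{1/2}(\zeta_k+\mathrm i\zeta_k')e^{2\pi\mathrm ik\cdot t/n}.$$

Its covariance is $\sum_k\gamma_k\cos(2\pi k\cdot(s-t)/n)$, and its variance is at most $Ca_j^2$. Fast Fourier transforms give Definition 6.1(a).

Let $A_0\succeq I$ be the covariance matrix of the real and imaginary parts of the variables $\gamma_k^{-1/2}y_k+\zeta_k+\mathrm i\zeta_k'$. A sample from $\mathsf N(0,A_0)$ gives $g+V$ after one transform. By (7.2) and $\beta\le d$,

$$\operatorname{tr}A_0\le2n^d+CR^2(j+3)2^{j\beta}\sum_{p\le j+2}2^{p(d-\beta)}=\tilde O(2^{jd}).$$

Since $\overline{y_k}=y_{-k}$, the entries of $A_0-I$ are linear combinations of the numbers $(\gamma_k\gamma_l)^{-1/2}S_{\pm k,\pm l}$. Replace every $S_{kl}$ with $|k-l|\ge32R$ by zero. The resulting real symmetric matrix $A$ has $O(R^d)$ nonzero entries in each column, and

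$$\|A-A_0\|_F\le e^{CL}2^{-R}\le e^{-cL^2}.$$

Thus $A\succeq I/2$. By (4.3) and $A_0\succeq I$, the two normal laws differ by at most $2e^{-cL^2}$ in total variation. Proposition 5.3, applied to $A$, gives Definition 6.1(b) at cost $\tilde O(2^{jd})$. ∎

## 8. Optimality: Proof of Theorem 3.3

We follow the usual method of information-based complexity [17]. We construct inputs that have different answers but are hard to distinguish. Put

$$a=\varepsilon L^2/b=L^2e^{-L},\qquad n=\lfloor c_1a^{-2/\beta}\rfloor,\qquad M=n^d,$$

where $c_1>0$ is small. For small $\varepsilon_0$ we have $n>8$ and $cN/L^{2\nu}\le M\le N$.

All our fields have the form $f=\xi+ag$, with $\xi$ standard normal and independent of $g$. The field $g$ is centered, and its covariance is bounded by $1$ and $Cn$-Lipschitz in each argument. Hence $\sigma$ and $r$ have $\beta$-Hölder constants at most $Ca^2n^\beta\le Cc_1^\beta$, so (H1)–(H3) hold. Note that

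$$w(b)=E\psi(g^*),\qquad\psi(x)=\Psi(b-ax).$$

**Lemma 8.1.** *Let $S,S'$ be independent maxima of centered, unit-variance Gaussian families as in Lemma 4.1. Suppose that $P(S>x)\le CP(S'>x)$ for all $x$, and that $S$ has median $x_0\le C\sqrt L$. If $\varepsilon_0$ is small, then*

$$E\psi(\max(S,S'))\ge(1+3\varepsilon)E\psi(S).$$

*Proof.* Let $X=E(\psi(S)-\psi(x_0))^+$. Then $E\psi(S)\le\psi(x_0)+X$, and

$$E\psi(\max(S,S'))-E\psi(S)=\int\psi'(x)P(S\le x)P(S'>x)\,dx\ge cX.$$

By Lemma 4.1, $P(S>x_0+L^{-1/2})\ge c$. On $[x_0,x_0+1]$ we have $\psi'/\psi\ge a(b-ax)\ge ab/2$. Therefore $X\ge c\,abL^{-1/2}\psi(x_0)$. The relative increase is thus at least $c\min\{1,\varepsilon L^{3/2}\}$, which exceeds $3\varepsilon$ when $\varepsilon_0$ is small. ∎

For $\varepsilon<1/3$, no number approximates two values of ratio at least $1+3\varepsilon$ with relative error $\varepsilon$.

### 8.1. A hidden period: Part (i)

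Let $g$ be homogeneous with covariance $k(t)=\prod_l(1-n|t_l|)^+$. For $\tau\in[1/4,1/2]^d$, let $g_\tau$ have covariance

$$k_\tau(t)=\sum_{i\in\mathbb Z}k(t-i\tau).$$

This is a covariance, being the limit of those of $p^{-1/2}\sum_{i=1}^pg(t+i\tau)$. The summands have disjoint supports, so $k_\tau$ satisfies the required bounds. Since $k_\tau(\tau)=k_\tau(0)=1$, the field $g_\tau$ has period $\tau$.

Repeated subtraction of $\tau$ moves any point of $T$ into $T'=\{t\in T:\min_lt_l\le1/2\}$. Since $k_\tau\ge k$, Slepian's inequality shows that $\max_Tg_\tau=\max_{T'}g_\tau$ is stochastically smaller than $S=\max_{T'}g$.

The variable $S'=\max_{[3/4,1]^d}g$ is independent of $S$, and $P(S>x)\le4^dP(S'>x)$ by homogeneity. By (4.1), the median of $S$ is at most $C\sqrt L$. By Lemma 8.1, the excursion probability of $\xi+ag$ is at least $1+3\varepsilon$ times that of $\xi+ag_\tau$.

Run the algorithm on these two fields with the same internal randomness. The runs must differ with probability at least $1/2$. They can differ only if the run on $\xi+ag$ evaluates the covariance or correlation at a lag $t$ with $|t-i\tau|\le1/n$ for some $i\ne0$. This inequality forces $|t|\le|i|\le8|t|$. For fixed $t\in\mathbb R^d$ and uniformly random $\tau$, it therefore has probability at most

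$$2\sum_{i\ge1,\ |t|\le i\le8|t|}\Big(\frac8{ni}\Big)^d\le\frac CM.$$

The run on $\xi+ag$ does not depend on $\tau$. It must therefore make at least $cM$ evaluations on average. ∎

### 8.2. A hidden repetition: Part (ii)

Divide $T$ into $M$ cubes of side $1/n$. For cube $i$, choose a $Cn$-Lipschitz function $\phi_i$ that vanishes outside its interior and has range $[-1,1]$. Choose $t_i$ with $\phi_i(t_i)=1$. For jointly Gaussian standard normal variables $\eta_i$, put

$$g=\sum_i\eta_i\phi_i,\qquad\text{so that }g^*=\max_i|\eta_i|.\tag{8.1}$$

One covariance evaluation reveals at most one of the numbers $E\eta_i\eta_{i'}$.

Group the cubes into $\lfloor M/k\rfloor$ blocks of size $k=\lceil3\log_2M\rceil\le CL$, leaving any remainder unassigned. Write $(p,l)$ for cube $l$ of block $p$. Define

$$z_{p,l}(x)=\tfrac b2\big[(x(t_{p,l})-b)^+-(x(0)-b)^+\big],$$

$$\Gamma(x)=\min\Big\{1,\ \max_{p<p'}\ \max_{s\in\{\pm1\}^k}\ \min_{l\le k}\big(\min\{s_lz_{p,l},\,s_lz_{p',l}\}\big)^+\Big\}.$$

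This functional is $1$-Lipschitz in $z$ for the maximum norm, so it is $b$-regular. It can be evaluated in $\tilde O(M)$ operations by sorting the sign patterns of the blocks.

In the *null model*, the $\eta_i$ are independent. Then $\Gamma(f)>0$ requires two blocks of $\eta$ to have the same sign pattern. By (8.1), the signs are independent of $\{f^*>b\}$. Hence $v(b)\le M^22^{-k}\le1/M\le\varepsilon$, where the last step uses $\nu\ge2$.

In the *alternative $(p,p')$*, block $p'$ is a copy of block $p$, and nothing else changes. Now $ab=\varepsilon L^2\le1/L$. Lemma 4.1 and Jensen's inequality give

$$w(b)\le\Psi(b)\,Ee^{Cg^*/L}\le\Psi(b)\,(2Me^{1/2})^{C/L}\le C\Psi(b).$$

With probability at least $1/2$, both $g^*\le L$ and $\min_l|\eta_{p,l}|\ge1/(4k)$. Independently, $\xi>b+1/b$ with probability at least $c\Psi(b)$. When all three events occur, the whole path lies above $b$, so $z_{p,l}=z_{p',l}=ab\,\eta_{p,l}/2$ and $\Gamma(f)\ge ab/(8k)$. Therefore

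$$v(b)\ge c\,ab/k\ge c\,\varepsilon L\ge4\varepsilon.$$

No output is acceptable for both the null model and an alternative. Couple the runs as in part (i). For each pair of blocks, the null run must evaluate a covariance between them with probability at least $1/2$. Summing over pairs gives at least

$$\tfrac12\binom{\lfloor M/k\rfloor}2\ge cN^2/L^{4\nu+2}$$

evaluations on average. ∎

### 8.3. A hidden matching: Part (iii)

Run the algorithm on the null model of (8.1). The set of pairs of cubes that it examines is nonrandom. Suppose there are fewer than $\binom{\lceil M/2\rceil}2$ such pairs.

Choose a maximal matching among the unexamined pairs. Every pair of unmatched cubes has been examined, so fewer than $M/2$ cubes are unmatched. The matching therefore has at least $M/4$ pairs. Making the two variables in each matched pair equal changes none of the values seen by the algorithm.

Select one index from each matched pair. In the null model, let $S'$ be the maximum of $|\eta_i|$ over the selected indices, and let $S$ be the maximum over all the others. Then $P(S>x)\le4P(S'>x)$, and $S$ has median at most $C\sqrt L$.

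The two models have excursion probabilities $E\psi(\max(S,S'))$ and $E\psi(S)$. By Lemma 8.1, one output distribution cannot be correct for both with probability $3/4$. Hence at least $cM^2$ evaluations are needed. ∎
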